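# Cycles in optimal solutions of the network design problem with relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network design problem with relays, edges and relays are bought in an undirected graph so that $k$ origin-destination pairs can communicate without exceeding a common range between regenerations. Yıldız, Karaşan and Yaman proved that some optimal design is a tree when all pairs share a source. We extend their theorem to every demand graph $H$. Let $\lambda(H)$ be the size of the largest cut that can remain in $H$ after the two ends of one edge are deleted. Every inclusion-minimal design with $\rho$ relays has at most $\lambda(H)\rho+6k^2$ independent cycles, and the coefficient $\lambda(H)$ is best possible for every $H$. It vanishes only for stars and the triangle, whose exact worst cases are zero cycles and one cycle. If the range may be exceeded by a factor $1+\varepsilon$, then $O(k^2+k/\varepsilon)$ cycles suffice at no extra cost. For unit edge lengths and fixed $H$, we show that the problem is polynomially solvable if $\lambda(H)=0$ and APX-hard otherwise.

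*Keywords:* Relay; Regenerator location; Network design; Cycle rank; Computational complexity

## 1. Introduction

Many networks carry commodities that can travel only a limited distance without service. Truck drivers have to be exchanged (Üster and Kewcharoenwong, 2011), alternative fuel vehicles have to be refuelled (Kuby and Lim, 2005), and optical signals have to be regenerated (Chen et al., 2010). The facilities that provide these services are called relays. The network design problem with relays (NDR), due to Cabral et al. (2007), asks for a cheapest set of edges and relays that serves a given set of origin-destination (OD) pairs.

Most work on NDR is computational. Cabral et al. (2007) give a column generation bound and construction heuristics, and Konak (2012) gives a genetic algorithm. Li et al. (2012) treat the directed problem by branch-and-price. Leitner et al. (2019) develop exact methods for the undirected problem. Flammini et al. (2011) study the complexity of placing regenerators when the edges are already given.

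The structural result closest to ours is that of Yıldız et al. (2018). Their Theorem 1 states that the single-source problem, NDR-S, always has an optimal design that is a tree. They use it to add Steiner tree constraints to their formulations, which reduces solution times considerably. To our knowledge, no counterpart is known for general OD pairs.

When relays are too expensive to use, NDR becomes the shallow-light Steiner network problem. Babay et al. (2018) classify its demand graphs in the spirit of Feldmann and Marx (2016). They show that, with unit lengths, any fixed number of pairs can be handled in polynomial time. The reason is that two suitably chosen shortest paths meet in at most one subpath, a fact also central to Coppersmith and Elkin (2006). Relays destroy this property: two routes can be forced to cross arbitrarily often.

In this study we determine how many cycles such crossings can force. Let $H$ be the graph whose $k$ edges are the OD pairs, and put

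$$\lambda(H)=\max_{ab\in E(H)}\operatorname{maxcut}(H-a-b).$$

We prove that an inclusion-minimal design with $\rho$ relays has at most $\lambda(H)\rho+6k^2$ independent cycles. For every $H$ with $\lambda(H)\ge1$ and every $\rho\geq 1$, there is an instance whose optimal designs all have $\rho$ relays and at least $\lambda(H)\rho$ independent cycles. The remaining demand graphs are the stars, where we recover the tree theorem, and the triangle, where one cycle is the exact worst case.

We then allow the range to grow by a factor $1+\varepsilon$, a relaxation familiar from length-constrained design (see, e.g., Hershkowitz et al., 2026). The number of cycles then drops to $O(k^2+k/\varepsilon)$, however many relays there are. This order is tight whenever $\lambda(H)\geq1$ and $\varepsilon\le 1/(6k)$.

These properties have algorithmic consequences. For unit lengths and fixed $H$, NDR is polynomially solvable if $\lambda(H)=0$ and APX-hard otherwise. In particular, two disjoint pairs are already hard, in contrast to the problem without relays. With the extended range, a design costing no more than the original optimum can be found in polynomial time for any fixed $k$ and $\varepsilon$.

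Our proofs use the communication graph of Chen et al. (2010) and the combination of Voronoi regions with minimum spanning trees of Wu et al. (1986) and Mehlhorn (1988). Our algorithms adapt the recursion of Dreyfus and Wagner (1971) and the path enumeration of Babay et al. (2018).

## 2. Definitions and notation

The physical network is an undirected graph $G=(V,E)$ with $n$ nodes, edge lengths $l_e\ge0$, edge costs $c_e\ge0$ and relay costs $h_i\ge0$. The range, usually denoted by $d_{max}$, is $L>0$. The *demand graph* $H$ is the simple graph whose edge set is the set $K$ of OD pairs, with $k=|K|\ge1$. Its nodes, none of which is isolated, are the *terminals*. NDR-S is the case in which $H$ is a star.

A *design* is a pair $\langle R,T\rangle$ with $R\subseteq V$ and $T\subseteq E$. Its cost is $h(R)+c(T)$. A *path-segment* is a simple path in $T$ of length at most $L$, possibly a single node. A *route* is a concatenation of path-segments in which every junction between consecutive path-segments belongs to $R$. A design is *feasible* if the two terminals of each pair are joined by a route. We consider only instances that have a feasible design.

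A feasible design is *minimal* if no edge or relay can be deleted without losing feasibility. Some optimal design is minimal, and all of them are if the costs are positive. We count cycles by the *cycle rank*

$$\mu(T)=|T|-n+\text{(number of components of }(V,T)),$$

which is zero exactly for forests.

We write $\lambda=\lambda(H)$. Thus $\lambda=0$ if and only if $H$ has no two disjoint edges, that is, $H$ is a star or a triangle. A matching has $\lambda=k-1$. More generally,

$$k\le4\lambda+3\qquad\text{if $H$ is not a star.}\tag{1}$$

Indeed, let $z$ have maximum degree $\Delta$ and let $ab$ be an edge avoiding $z$. The graph $H-a-b$ has at least $\Delta-2$ edges at $z$, so $\lambda\ge\Delta-2$. It has at least $k-2\Delta+1$ edges in all, and some cut contains at least half of them. Hence $k\le2\lambda+2\Delta-1\le4\lambda+3$.

In Sections 3.1–3.4 we assume that lengths are positive and that different edge sets have different lengths. To arrange this, add $\eta2^{-i}$ to the length of the $i$th edge and add $\eta$ to $L$. For small $\eta>0$ the path-segments are unchanged. Moreover, for a given $\varepsilon$, every path within $1+\varepsilon$ times the new range was within $1+\varepsilon$ times the old range.

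For a given design, $d$ denotes distance in $T$ and $P(u,v)$ denotes the unique shortest $u$–$v$ path in $T$. By uniqueness, the intersection of two shortest paths is empty or is a path, possibly a single node.

## 3. Properties of NDR solutions

### 3.1. Clusters and cores

Fix a design. Join two relays when their distance is at most $L$, and call the components of this graph *clusters*. Let $M$ be its minimum spanning forest under the weights $d$. For each edge $rr'$ of $M$, we call $P(r,r')$ a *link*. A cluster with one relay is given a *trivial link* consisting of that relay.

The *core* $F_C$ of a cluster $C$ is the union of its links. Let $A_C$ be the set of terminals within distance $L$ of $C$. A pair $uv$ has a route if and only if $d(u,v)\le L$ or $u,v\in A_C$ for some $C$.

Let $\nu(x)$ be the relay nearest to $x$. For $x$ in the component of $T$ containing $C$, let $P(x,C)$ be the shortest path from $x$ to $C$.

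**Lemma 1.**

(i) *If $x$ lies on a link, then $\nu(x)$ is an end of that link and $d(x,\nu(x))\le L/2$. In particular, different cores are node-disjoint.*

(ii) *The core $F_C$ and all the paths $P(x,C)$ lie in one tree $Z_C\subseteq T$. Once $P(x,C)$ meets $F_C$, it stays in $F_C$.*

**Proof.** Let $x$ lie on $P(r,r')$, and suppose that a relay $r''$ is nearer to $x$ than both $r$ and $r'$. Then $d(r,r'')$ and $d(r',r'')$ are both less than $d(r,x)+d(x,r')=d(r,r')$. This contradicts the minimality of $M$ and proves (i).

If $y$ lies on $P(x,C)$, then $P(y,C)$ is the final part of $P(x,C)$. So these paths form a forest with one tree for each relay of $C$. By (i), every nontrivial link of $C$ consists of a path $P(x,C)$, an edge $xy$ and a path $P(y,C)$. These middle edges join the trees of the forest according to the spanning tree of $C$ in $M$, and the result is a tree $Z_C$. Finally, if $y\in F_C$, then $P(y,C)$ runs along a link by (i). □

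### 3.2. Stars and triangles

The next lemma is the tree theorem of Yıldız et al. (2018). We include a short proof based on Lemma 1.

**Lemma 2.** *If $H$ is a star, then the edges of every minimal design form a tree.*

**Proof.** Let $s$ be the source. Apply Lemma 1 to $\langle R\cup\{s\},T\rangle$, and let $C$ be the cluster of $s$. Every destination $t$ belongs to $A_C$. We can therefore reach $t$ by following $M$ from $s$ to the end of $P(t,C)$ and then following $P(t,C)$ backwards. This route lies in $Z_C$ and needs no relay at $s$. Minimality gives $T=Z_C$. □

**Lemma 3.** *If $H$ is a triangle, then every minimal design satisfies $\mu(T)\le1$.*

**Proof.** If some $A_C$ contains all three terminals, then $\langle R,Z_C\rangle$ is feasible and $T=Z_C$. Assume that there is no such cluster. For each pair, choose a route with the fewest path-segments, each of them a shortest path. By minimality, $T$ is the union of these three routes.

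We first observe, as in Lemma 1 and Corollary 1 of Yıldız et al. (2018), that each route forms a tree. Suppose that a path-segment $P(p,q)$ meets a later, non-consecutive path-segment $P(p',q')$. Then $d(p,p')+d(q,q')\le2L$. One of these two distances is at most $L$, which gives a route with fewer path-segments. Thus each path-segment meets the earlier ones only in its intersection with its predecessor, which is connected.

Next let $\pi$ and $\pi'$ be the two routes leaving one terminal. We claim that they meet only in their first path-segments. Suppose that $x$ lies on the $i$th path-segment $P(p,q)$ of $\pi$ and on the $j$th path-segment $P(p',q')$ of $\pi'$, where $(i,j)\ne(1,1)$. By symmetry, assume $d(p,x)\le d(p',x)$. Then $d(p,q')\le d(p',q')\le L$.

If $i>1$, then $p$ is a relay whose cluster is within range of all three terminals, contrary to our assumption. If $i=1$, then $j>1$, and $P(p,q')$ can replace the first $j$ path-segments of $\pi'$. This is also a contradiction, and the claim follows.

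Any two of the three trees therefore intersect in a path. The union of two of them is a tree, and the third meets this union in at most two components. Hence $\mu(T)\le1$. □

### 3.3. General demand graphs

We first reduce the counting of cycles to a local count. Given a forest $F$ and some paths, a *contact* is a pair $(x,e)$ in which $x$ is a node of $F$ and $e\notin F$ is an edge of one of the paths that is incident to $x$.

**Lemma 4.** *Let $F\subseteq T$ be a forest and let $P_1,\dots,P_q$ be shortest paths of $T$. If there are $\gamma$ contacts, then*

$$\mu(F\cup P_1\cup\dots\cup P_q)\le\frac\gamma2+\binom q2 .$$

**Proof.** Add the paths in order. The new edges of $P_j$ form subpaths whose interior nodes are new. Such a subpath increases the cycle rank by at most one, and it does so only if both its ends are old. The increase is therefore at most half the number of incidences between a new edge and an old node.

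An incidence at a node of $F$ is a contact, and each contact arises in only one step. Any other incidence is at a node of some $P_i$ with $i<j$. Since $P_i\cap P_j$ is a path, each $P_i$ accounts for at most two of these. Summing over $j$ proves the lemma. □

Now fix a minimal design. We assign a *standard route* to each pair $uv$.

- If $d(u,v)\le L$, the pair is *direct*. Its route is $P(u,v)$, which we call its *leg*.
- Otherwise, choose a path $r_1,\dots,r_m$ in $M$ with $d(u,r_1)\le L$ and $d(r_m,v)\le L$, with $m$ as small as possible. The route consists of the two *legs* $P(u,r_1)$ and $P(r_m,v)$ and the links of this path. The relays $r_1$ and $r_m$ are its *gateways*.

By minimality, the standard routes use every edge and every relay. In particular, there are at most $k$ clusters.

**Lemma 5.** *Suppose that the pair $uv$ is not contained in $A_C$ and that its standard route meets $F_C$ at $x$. Then exactly one of its legs meets $F_C$. Moreover, one of its terminals is within distance $L$ of $\nu(x)$, and the other is not in $A_C$.*

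**Proof.** Any links of the route belong to another cluster, so $x$ lies on a leg. If the pair is direct, then one terminal is within $L/2$ of $x$, and so is $\nu(x)$ by Lemma 1. Otherwise, say that $x$ lies on $P(u,r_1)$. Then

$$d(u,\nu(x))\le d(u,x)+d(x,r_1)\le L.$$

In both cases one terminal belongs to $A_C$, so the other does not. In the second case, the same inequality applied to $v$ shows that the other leg avoids $F_C$. □

We can now prove the main result.

**Theorem 1.** *Every minimal design $\langle R,T\rangle$ of an NDR instance with demand graph $H$ satisfies*

$$\mu(T)\le\lambda(H)\,|R|+6k^2 .$$

*If $\lambda(H)=0$, then $\mu(T)=0$ when $H$ is a star and $\mu(T)\le1$ when $H$ is a triangle.*

**Proof.** The last sentence follows from Lemmas 2 and 3. For the general bound, let $F$ be the union of the cores, which is a forest by Lemma 1. The set $T$ is the union of $F$ and at most $2k$ legs. By Lemma 4, it suffices to show that there are at most $2\lambda|R|+8k^2$ contacts.

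By minimality, every edge $e\in T$ is *essential* for some pair, meaning that all routes of that pair use $e$. Charge each contact $(x,e)$ to such a pair $uv$, and let $F_C$ be the core containing $x$. The contact is *internal* if $u,v\in A_C$, and *external* otherwise.

Consider first the internal contacts. If $u,v\in A_C$, the pair has a route within $F_C\cup P(u,C)\cup P(v,C)$, and this route contains $e$. By Lemma 1(ii), each of the two paths has at most one incidence between a node of $F_C$ and an edge outside $F_C$. So each pair is charged for at most two internal contacts per cluster. There are at most $2k^2$ internal contacts in all.

Next consider an external contact $(x,e)$, and assign it to a link containing $x$. The edge $e$ lies on the standard route of the charged pair. By Lemma 5, it lies on the only leg of that pair that meets $F_C$. This leg meets the link in a path. Hence each pair is charged for at most two external contacts per link.

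Call a link *regular* if it occurs on some standard route and is neither the first nor the last link of that route. We claim that at most $3k$ links are not regular. At most $2k$ links are first or last on a standard route. The paths in $M$ used by the standard routes cover $R$ and form at most $k$ components. So, if there are $g$ clusters, at most $k-g$ edges of $M$ are unused. Finally, there are at most $g$ trivial links. This proves the claim, and the links that are not regular receive at most $6k^2$ external contacts.

It remains to consider a regular link $P(r_i,r_{i+1})$ of a cluster $C$. Let it occur on the standard route of $ab$, with $2\le i$ and $i+1\le m-1$. Then $a,b\in A_C$. Since $m$ is minimum, both $r_i$ and $r_{i+1}$ are at distance more than $L$ from both $a$ and $b$.

Let $uv$ be charged for an external contact on this link. By Lemmas 1(i) and 5, we may assume that $u$ is within distance $L$ of $r_i$ or $r_{i+1}$ and that $v\notin A_C$. It follows that neither $u$ nor $v$ equals $a$ or $b$. Thus $uv$ is an edge of $H-a-b$ with exactly one end in $A_C$. All such pairs lie in one cut of $H-a-b$, so there are at most $\lambda$ of them. Each regular link therefore receives at most $2\lambda$ external contacts.

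There are at most $|R|$ links, so the total number of contacts is at most $2k^2+6k^2+2\lambda|R|$. □

Yıldız et al. (2018) impose the equation $w(E)=u(V)-1$ for NDR-S. Here the binary variables $w_e$, $u_i$ and $r_i$ indicate the edges, nodes and relays of the design. Theorem 1 gives a counterpart for all demand graphs.

**Corollary 1.** *Every NDR instance has an optimal solution satisfying*

$$w(E)\le u(V)-1+\lambda(H)\,r(V)+6k^2 .$$

### 3.4. Extending the range

A small extension of the range removes the dependence on the number of relays. Crossings that lie close together on a leg can then be used as shortcuts.

**Theorem 2.** *Let $0<\varepsilon\le1$. Every feasible design $\langle R,T\rangle$ contains a design $\langle R',T'\rangle$ that is feasible for the range $(1+\varepsilon)L$ and satisfies*

$$\mu(T')\le4k\lceil1/\varepsilon\rceil+6k^2 .$$

**Proof.** Assume that the design is minimal. Let $U$ be the union of the legs, and put $N=\lceil1/\varepsilon\rceil$. Divide the nodes of each leg into at most $N$ *windows*, according to whether their distance from a fixed end of the leg lies in $[0,L/N]$, $(L/N,2L/N]$, and so on. Two nodes of one window are joined along the leg by a path of length at most $\varepsilon L$.

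For a set $S$ of links, define a bipartite graph $J(S)$. One side is $S$, and the other consists of the relays and the windows. Each link is adjacent to its ends and to every window that it meets. Call $S$ *sufficient* if the gateways of every non-direct pair lie in one component of $J(S)$.

The set of all links is sufficient. Choose an inclusion-minimal sufficient set $S$. Let $T'$ be the union of $U$ and the links in $S$, and let $R'$ consist of the gateways and the ends of these links.

Suppose that two links of $S$ meet the same window. Following each link to its nearer end gives two relays whose distance in $T'$ is at most $L/2+\varepsilon L+L/2$. Hence any two relays in one component of $J(S)$ are joined by a route of range $(1+\varepsilon)L$. This proves feasibility.

We next show that

$$\text{each leg meets at most }2N+2k\text{ links of }S.\tag{2}$$

Fix a leg $P$. Assign each link of $S$ that meets $P$ to one window of $P$ that it meets. The corresponding edges of $J(S)$ form disjoint stars, so they extend to a maximal spanning forest of $J(S)$. From this forest, repeatedly delete nodes of degree at most one that are not gateways. The remaining forest $Y$ still connects the gateways of each non-direct pair. By the minimality of $S$, no link has been deleted.

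Consequently, a window with $t\ge2$ assigned links survives and has degree at least $t$ in $Y$. Since $Y$ has at most $2k$ leaves,

$$\sum_{y\in Y}\max\{\deg_Y(y)-2,\,0\}\le2k .$$

Summing over the windows of $P$ gives (2).

The links of $S$ form a forest, and a leg has at most two contacts on each link that it meets. By (2), there are at most $4k(2N+2k)$ contacts. Lemma 4 gives $\mu(T')\le4kN+4k^2+2k^2$. □

### 3.5. Tightness of the bounds

Our lower bounds, and the reduction in Section 5.2, use a common construction. Choose a pair $ab$ and some pairs $u_jv_j$ of $H-a-b$ such that no $u_i$ equals any $v_j$. Choose integers $\theta,\Lambda\ge0$ and $\alpha>\max\{\theta,\Lambda\}$, and set $L=2\alpha+\theta$. The network has four parts:

1. a *board*, which is a graph with positive edge lengths that contains the nodes $u_j$ and no other terminal;
2. non-terminal nodes off the board, called *sites*, together with edges of length $\alpha$ joining the sites, $a$ and $b$ to board nodes;
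3. for each $j$, an *exit edge* of length $L-\Lambda$ from a board node to $v_j$;
4. for each remaining pair of $K$, an edge of length $L$ and cost zero joining its terminals.

A relay at a node other than a site costs more than all edges and all sites together. In each of our instances, buying all edges and all sites is feasible. Optimal designs therefore place relays only at sites.

**Lemma 6.** *Suppose that all relays are at sites.*

(i) *Each nontrivial path-segment on a route for $ab$ consists of two edges of length $\alpha$ with a board path of length at most $\theta$ between them.*

(ii) *Each route for $u_jv_j$ consists of a board path of length at most $\Lambda$ followed by an exit edge.*

**Proof.** An edge from part 4 fills a whole path-segment. Since terminals are not relays, it can serve only its own pair. Every other edge outside the board has length at least $\alpha$.

In (i), the ends of the path-segment are sites, $a$ or $b$. Its first and last edges are therefore distinct edges of length $\alpha$. The rest has length at most $\theta<\alpha$, so it lies on the board.

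In (ii), the last path-segment ends with an exit edge. The rest of it has length at most $\Lambda<\alpha$, so it lies on the board. It cannot begin at a site, and hence it is the whole route. □

**Theorem 3.** *Let $H$ be any demand graph with $\lambda=\lambda(H)\ge1$.*

(i) *For every $\rho\ge1$, there is an instance with demand graph $H$ in which every optimal design has $\rho$ relays and cycle rank at least $\lambda\rho$.*

(ii) *For every $0<\varepsilon\le1/8$, there is an instance with demand graph $H$ in which every design that is feasible for the range $(1+\varepsilon)L$, and costs at most the optimum for the range $L$, has cycle rank at least $\lambda\left(\frac1{2\varepsilon}-3\right)$.*

**Proof.** Choose $ab$ and a cut $u_1v_1,\dots,u_\lambda v_\lambda$ of $H-a-b$ attaining $\lambda$, with all the $u_j$ on one side. In both parts, edges cost zero and sites cost one.

(i) The board is a grid with nodes $(i,j)$, where $0\le i\le\rho$ and $1\le j\le\lambda$, together with an edge from $u_j$ to $(0,j)$ for each $j$. Column edges $(i,j)(i,j+1)$ have length $1$. Row edges $(i,j)(i+1,j)$ and the edges from $u_j$ to $(0,j)$ have length $\lambda$. The $j$th exit edge starts at $(\rho,j)$.

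The sites are $r_1,\dots,r_\rho$. Writing $r_0=a$ and $r_{\rho+1}=b$, join $r_i$ to $(i,1)$ and $r_{i+1}$ to $(i,\lambda)$ for $0\le i\le\rho$. Take $\theta=\lambda-1$, $\Lambda=(\rho+1)\lambda$ and $\alpha=\Lambda+1$.

By Lemma 6(i), each path-segment for $ab$ joins two consecutive nodes $r_i,r_{i+1}$ through the whole of column $i$. Thus every optimal design uses all $\rho$ sites and contains an $a$–$b$ path through all the columns.

A board path from $u_j$ to column $\rho$ needs at least $\rho+1$ edges of length $\lambda$. By Lemma 6(ii), the route for $u_jv_j$ therefore follows a single row. This is row $j$, since $H$ is simple. Hence all $\lambda\rho$ row edges are present. Each is a chord of the $a$–$b$ path, so the cycle rank is at least $\lambda\rho$.

(ii) Put $N=\lceil1/(2\varepsilon)\rceil-2$. For each $j$, the board contains a path of $N$ unit edges starting at $u_j$, and the $j$th exit edge starts at its other end. These paths are disjoint except for common starting terminals.

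Number the non-terminal board nodes $x_1,\dots,x_{\lambda N}$. Use sites $r_1,\dots,r_{\lambda N-1}$, write $r_0=a$ and $r_{\lambda N}=b$, and join $x_i$ to $r_{i-1}$ and $r_i$. Take $\theta=0$, $\Lambda=N$ and $\alpha=N+1$.

Since $L=2N+2<1/\varepsilon$ and the lengths are integers, extending the range creates no new path-segment. So the designs in question are the optimal ones. By Lemma 6, each contains the path $r_0,x_1,r_1,\dots,x_{\lambda N},r_{\lambda N}$ and all the board edges. Among the latter are $\lambda(N-1)$ chords of this path. □

**Corollary 2.** *Every instance with demand graph $H$ has an optimal design that is a forest if and only if $H$ is a star. For every fixed $H$ with $\lambda(H)\ge1$, the largest cycle rank of a minimal design with $\rho$ relays is $\lambda(H)\rho+O(1)$.*

**Proof.** Theorems 1 and 3(i) cover every case except the triangle. For the triangle, take $G=H$ with all lengths equal to $L$, edge costs zero and relay costs one. The only optimal design consists of all three edges. □

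By (1), the bounds in Theorems 2 and 3(ii) are both of order $k/\varepsilon$ when $\lambda\ge1$ and $\varepsilon\le1/(6k)$.

The additive term in Theorem 1 must also be quadratic in general. Take a $p\times p$ grid with unit lengths, attach a pendant terminal to both ends of every row and column, and pair opposite terminals. Let $L=p+1$, with free edges and positive relay costs. Then $k=2p$, and the optimal design has no relays and cycle rank $(p-1)^2$.

## 4. Solving NDR-S

The algorithms of the next section need an exact single-source subroutine. We extend the Dreyfus–Wagner recursion with a second type of state, which accounts for detours to a relay.

**Theorem 4.** *If the lengths and $L$ are integers, NDR-S can be solved in time $3^k(n+L)^{O(1)}$.*

**Proof.** Let $s$ be the source and $D$ the set of destinations. For $v\in V$, $x\in\{0,\dots,L\}$ and $S\subseteq D$, let $\Phi(v,x,S)$ and $\Psi(v,x,S)$ be the smallest values obtainable from the following rules. Here $e=vw$ is an edge, $S$ and $S'$ are disjoint, and all distance arguments lie between $0$ and $L$.

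$$\Phi(v,x,S)\leftarrow0\quad\text{if }S\subseteq\{v\},\qquad\qquad\Psi(v,0,\emptyset)\leftarrow h_v,\tag{3}$$

$$\Phi(v,x,S)\leftarrow c_e+\Phi(w,x+l_e,S),\tag{4}$$

$$\Psi(v,x+l_e,S)\leftarrow c_e+\Psi(w,x,S),\tag{5}$$

$$\Phi(v,x,S\cup S')\leftarrow\Phi(v,x,S)+\Phi(v,x,S'),\tag{6}$$

$$\Psi(v,x,S\cup S')\leftarrow\Psi(v,x,S)+\Phi(v,x,S'),\tag{7}$$

$$\Phi(v,x,S)\leftarrow\Psi(v,y,S)\quad\text{if }x+y\le L.\tag{8}$$

Process the sets in order of size. For a fixed set, each rule adds a known nonnegative quantity to at most one unknown value, so one shortest path computation suffices. There are $3^k$ disjoint pairs $(S,S')$, which gives the stated running time.

Taking unions of designs and arguing by induction on the rules gives two facts.

- Some design of cost at most $\Phi(v,x,S)$ has routes from $v$ to all nodes of $S$ whose first path-segments have length at most $L-x$.
- Some design of cost at most $\Psi(v,x,S)$ has a relay within distance $x$ of $v$ with routes to all nodes of $S$.

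Hence $\Phi(s,0,D)$ yields a feasible design of at most that cost. It remains to bound $\Phi(s,0,D)$ by the optimum.

Take a minimal optimal design, which is a tree by Lemma 2, and root it at $s$. Minimality gives $s\notin R$. Put $\delta(v)=d(v,R\cup\{s\})$. This is at most $L$ on the tree, because every node lies on a path-segment starting in $R\cup\{s\}$.

Let $T_v$ be the subtree at $v$, let $S_v$ be its set of destinations, and let $\kappa_v$ be the cost of its edges and relays. Call $v$ *low* if $T_v$ contains a relay at distance $\delta(v)$ from $v$. We prove by induction from the leaves that

$$\Psi(v,\delta(v),S_v)\le\kappa_v\ \text{ if $v$ is low},\qquad\Phi(v,\delta(v),S_v)\le\kappa_v\ \text{ otherwise}.$$

First, every child $w$ of $v$, with $e=vw$, satisfies

$$\Phi(v,\delta(v),S_w)\le c_e+\kappa_w.\tag{9}$$

If $w$ is not low, then $\delta(w)=\delta(v)+l_e$, and (4) applies. If $w$ is low, a route from $s$ to a relay in $T_w$ crosses $e$ on a path-segment with both ends in $R\cup\{s\}$. Thus $\delta(v)+l_e+\delta(w)\le L$, and (8) followed by (4) applies.

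If $v$ is not low, combine (3) and (9) using (6). If $v$ is a relay, start from $\Psi(v,0,\emptyset)\le h_v$. If $v$ is low but not a relay, it has a low child $w$ with $\delta(v)=\delta(w)+l_e$, and we start from (5). In the last two cases, use (7) to add the remaining children and, if it is a destination, $v$ itself.

This completes the induction. At the root, applying (8) if necessary, we obtain $\Phi(s,0,D)\le\kappa_s$. □

## 5. Solving NDR

### 5.1. Enumerating the shared paths

Let a design $\langle R,T\rangle$ be feasible for a range $L'$. A *decomposition of order $p$* consists of partitions

$$K=\bigcup_iK_i,\qquad R=\bigcup_iR_i,\qquad T=U\cup\bigcup_iT_i,$$

in which $U$, $R_i$ and $T_i$ may be empty, with the following properties.

1. The set $U$ is a union of at most $p$ edge-disjoint paths of length at most $L'$, called *pieces*. Their interior nodes have degree two in $T$ and are neither terminals nor relays.
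2. For each $i$, either $K_i$ is a single pair that has a route in $\langle R_i,U\cup T_i\rangle$, or some *root* $z_i\in R_i$ has routes in $\langle R_i,U\cup T_i\rangle$ to all terminals of $K_i$.

**Lemma 7.** *Let the lengths and $L'$ be integers. In time $(n+L')^{O(p+k)}$, one can find a design that is feasible for the range $L'$ and costs no more than any design having a decomposition of order $p$.*

**Proof.** Enumerate the ends and lengths of the pieces, the partition of $K$ and the roots. For each piece, buy a cheapest path with the same ends and no greater length. Such a path is found by the usual dynamic program over nodes and lengths.

Set the costs of the purchased edges to zero. Solve the single-source problem for each $K_i$ by Theorem 4, buying a relay at its root if it has one. The union of these solutions is feasible. Return the cheapest union found.

For the correct choice, the purchased paths cost at most $c(U)$. A path-segment between terminals or relays traverses each piece entirely or not at all, so replacing the pieces does not lengthen it. The solution for $K_i$ therefore adds at most $c(T_i)+h(R_i)$. □

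**Theorem 5.**

(i) *If $H$ is a triangle and the lengths and $L$ are integers, NDR can be solved in time $(n+L)^{O(1)}$.*

(ii) *For any demand graph, any lengths and $0<\varepsilon\le1$, a design that is feasible for the range $(1+\varepsilon)L$ and costs at most the optimum for the range $L$ can be found with $(n/\varepsilon)^{O(k^2+k/\varepsilon)}$ arithmetic operations.*

**Proof.** We first describe how to obtain pieces. Suppose that an edge set is the union of a family of paths whose pairwise intersections are paths or empty. Mark the ends of these paths and all nodes of degree at least three. A marked node on a member $P$ is an end of $P$ or an end of its intersection with another member. So if $P$ meets $t$ other members, the marked nodes cut it into at most $2t+1$ pieces. Pieces from different members coincide or are edge-disjoint.

(i) Consider a minimal optimal design and the proof of Lemma 3. If some $A_C$ contains all three terminals, take $U=\emptyset$ and one group with a root in $C$.

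Otherwise, the three routes share no relay. Let $U$ be the union of their three pairwise intersections, and let each pair form its own group. Apply the marking to the family consisting of all path-segments and these three intersections. By the claim in Lemma 3, the only path-segments meeting $U$ are the first and last ones of the three routes. Hence $U$ splits into a bounded number of pieces, and Lemma 7 applies.

(ii) First suppose that the lengths and $L$ are integers. Apply Theorem 2 to an optimal design, and apply the marking to the legs and the links of $S$. By (2), the union $U$ of the legs splits into $O(k^2+k/\varepsilon)$ pieces.

Each direct pair forms its own group. The other pairs are grouped by the component of $J(S)$ containing their gateways. Such a group receives the relays of that component, one of which serves as its root, and the edges of its links outside $U$. By Lemma 1(i), links that share a node also share an end, so links in different components are disjoint. We thus have a decomposition of order $O(k^2+k/\varepsilon)$ for the range $\lfloor(1+\varepsilon)L\rfloor$, and Lemma 7 applies.

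For arbitrary lengths, put $\sigma=\varepsilon L/(2n)$. Replace $l_e$ by $\lfloor l_e/\sigma\rfloor$ and $L$ by $\lfloor L/\sigma\rfloor\le2n/\varepsilon$. Feasible designs remain feasible. Run the preceding algorithm with $\varepsilon/2$. Each resulting path-segment has fewer than $n$ edges, so its original length is at most $(1+\varepsilon/2)L+n\sigma=(1+\varepsilon)L$. □

### 5.2. Hardness

The crossings that force cycles also make the problem hard.

A *unique game* consists of a bipartite graph with $m$ edges, a label set $\Sigma$, and a permutation $\pi_e$ of $\Sigma$ for each edge $e=xy$. A labelling satisfies $e$ if $\pi_e$ maps the label of the left end $x$ to the label of the right end $y$. The Unique Games Conjecture (Khot, 2002) states that, for every $\delta>0$, it is NP-hard to distinguish games in which $(1-\delta)m$ edges can be satisfied from games in which at most $\delta m$ can. A proof has recently been announced (OpenAI, 2026). We keep the conjecture as an explicit hypothesis in the one statement that needs it.

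**Theorem 6.** *For every fixed $H$ with $\lambda(H)\ge1$, NDR with demand graph $H$ is APX-hard, even with unit edge lengths. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant factor less than $2$.*

**Proof.** Take a unique game with sides $x_1,\dots,x_s$ and $y_1,\dots,y_t$ and no isolated node. Choose disjoint pairs $ab$ and $uv$ of $H$. We use the construction of Section 3.5 with the single pair $u_1v_1=uv$.

For each game edge $e$ and label $\sigma$, the board contains a *paid edge* $f(e,\sigma)$ of length and cost one. The paid edges are node-disjoint. All other edges and all sites cost zero.

Add board nodes $w_0=u,w_1,\dots,w_t$. For each $y_i$ and label $\tau$, form a path from $w_{i-1}$ to $w_i$ through the paid edges $f(e,\pi_e^{-1}(\tau))$, where $e$ ranges over the game edges at $y_i$. Use connecting edges of length two. Every simple board path from $w_0$ to $w_t$ then has length $\Lambda=3m+2t$. The exit edge starts at $w_t$. Take $\theta=1$ and $\alpha=\Lambda+1$.

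Add sites $z_1,\dots,z_{s-1}$, and write $z_0=a$ and $z_s=b$. For each $x_i$ and label $\sigma$, form a path from $z_{i-1}$ to $z_i$ through the paid edges $f(e,\sigma)$, where $e$ ranges over the game edges at $x_i$. Use connecting edges of length $\alpha$, with a new site between consecutive paid edges. Each end of a paid edge is then incident to exactly one edge of length $\alpha$.

By Lemma 6(i), each path-segment for $ab$ crosses one paid edge between two edges of length $\alpha$. A route for $ab$ therefore contains one entire path for each $x_i$. By Lemma 6(ii), a route for $uv$ contains one entire path for each $y_i$. Conversely, any choice of these paths gives feasible routes.

Such a choice is a labelling of the game. Each of the two pairs uses $m$ paid edges, and they share one exactly for each satisfied game edge. The optimal cost is therefore $2m$ minus the maximum number of satisfied edges. Moreover, any design of cost $\kappa\le2m$ yields a labelling that satisfies at least $2m-\kappa$ edges.

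All lengths are $O(m)$, so we may subdivide the edges into unit edges, with prohibitive relay costs at the new nodes. The Unique Games Conjecture now gives a gap between $(1+\delta)m$ and $(2-\delta)m$.

For the unconditional statement, take a Max-Cut instance with $q$ edges. Use two labels, with its vertices on the left and its edges on the right. Require each edge to agree with one of its ends and to disagree with the other. This game has $2q$ edges, and the NDR optimum is $3q$ minus the size of a maximum cut. A design of cost $\kappa$ yields a cut of size at least $3q-\kappa$. Since a maximum cut has at least $q/2$ edges, this is an L-reduction from Max-Cut, which is APX-hard (Papadimitriou and Yannakakis, 1991). □

With unit lengths we may assume that $L$ is an integer no larger than $n$. Theorems 4–6 then give a complete classification.

**Corollary 3.** *For unit edge lengths and a fixed demand graph $H$, NDR is polynomially solvable if $H$ is a star or a triangle, and APX-hard otherwise.*

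For two pairs with unit lengths, solving each pair separately by Theorem 4 gives a $2$-approximation. Under the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$, no smaller constant is achievable in polynomial time for two disjoint pairs.

## 6. Conclusion

This study extends the tree property of single-source relay networks to arbitrary OD pairs. For each demand graph $H$, the worst-case number of cycles in a minimal design grows with the number of relays at the exact rate $\lambda(H)$. For unit lengths and fixed $H$, the same parameter separates the polynomial cases from the APX-hard ones. A slightly extended range removes the dependence on the number of relays and gives a polynomial algorithm for fixed $k$ and $\varepsilon$.

We have not determined the exact additive term in Theorem 1 for each $H$, or the best bound in Theorem 2 when $\varepsilon$ is large compared with $1/k$. The enumeration in Section 5 is of theoretical interest, and we have not tested it computationally. Whether local forms of Corollary 1 can strengthen branch-and-price formulations for several sources is a question for future work.
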